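# ON MUTUALLY ADJACENT TOURS: THE TRAVELING SALESMAN POLYTOPE HAS CLIQUE NUMBER $2^{\Theta(n)}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sets of mutually adjacent vertices of the convex hull of all tours on $n$ cities are studied. For both the asymmetric and the symmetric problem, the largest such set has $2^{\Theta(n)}$ members. The lower bound known since 1983 was $2^{\Omega(\sqrt n)}$. More generally, for $2\le k\le n^2$, consider the largest set of tours any $k$ of which span a simplex face. The logarithm of its size is shown to be of order $n/\sqrt k$, up to a power of $\ln k$. For fixed $k$, such a set with $2^{\Omega(n)}$ members can be taken to be the whole vertex set of a face. For the assignment polytope the clique number is only $\Theta(n^2)$.

## 1. Introduction

Let $K_A$, $K_T$ and $K_S$ be the convex hulls of the assignments, the directed tours and the undirected tours on $n$ cities. With a simplex method on $K_T$ in view, Murty [1] compared adjacency on $K_T$ with adjacency on $K_A$. He showed that a tour has at least about $2^n$ neighbors, and that for $n\ge6$ not all tours are adjacent. His adjacency test proved to be sufficient but not necessary [2], and recognizing nonadjacent tours is NP-complete [3].

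How many tours can be adjacent to one another? Bondarenko [4] showed that this number, the clique number of the polytope, bounds from below the work of a restricted class of algorithms, those of "direct type." He proved that it is at least $2^{\Omega(\sqrt n)}$. To my knowledge this order has not been improved; see [5] for later work.

More generally, let $\omega_k$ be the largest number of vertices any $k$ or fewer of which span a simplex face. Thus $\omega_2$ is the clique number. Maksimenko's neighborly faces of the Boolean quadric polytope [6], with the reduction in [7], give $\omega_k\ge\exp(n^{\Omega(1/k)})$ for fixed $k$.

We prove the following for $K=K_T$ and for $K=K_S$, where $n\ge4$ and $c,C$ are positive absolute constants:

$$2^{cn}\le\omega_2(K)\le n^22^n, \tag{1}$$

$$\frac{c\,n}{\sqrt k\,(\ln k)^{3/2}}\ \le\ \ln\omega_k(K)\ \le\ \frac{C\,n\ln k}{\sqrt k}\qquad(2\le k\le n^2). \tag{2}$$

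So the clique number is exponential in $n$, like the running time of the dynamic program of Bellman and of Held and Karp [8]. The range in (2) extends past the dimension of the polytope. We also show that $K$ has a $k$-neighborly face with at least $\exp(cn/(k^2\ln k))$ vertices.

Two further results locate the source of these large cliques. On $K_A$ the clique number is $\Theta(n^2)$. Among the tours of a digraph of treewidth $w$ it is at most $2^{O(w)}n$, so no planar construction can improve the order of Bondarenko's exponent.

The base of the exponential in (1) and the power of $\ln k$ in (2) are not determined here.

## 2. Notation

An assignment is identified with its permutation, its $0$–$1$ matrix and its set of arcs. An arc $(i,j)$ has *tail* $i$ and *head* $j$. A *tour* is an assignment consisting of one cycle. The tours contained in a given digraph are the vertices of a face of $K_T$. The constants $c,C$ may change from line to line.

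A set $F$ of vertices of a polytope $K$ is *$k$-neighborly* if each nonempty $S\subseteq F$ with $|S|\le k$ is the vertex set of a face of $K$ which is a simplex. This condition on $S$ holds if and only if every point of $\operatorname{conv}S$ has just one representation as a convex combination of vertices of $K$.

The largest size of a $k$-neighborly set is $\omega_k(K)$. A $2$-neighborly set is a *clique*. A face is $k$-neighborly if its vertex set is.

Two standard existence results are used.

**(F1)** There is a $\rho>0$ such that for every large $m$ there is a binary linear code of length $m$, dimension at least $2\rho m$ and minimum distance at least $\rho m$, defined by parity checks of total length $O(m)$. See [9].

**(F2)** There is a $\Delta$ such that for every $m$ there is a $\Delta$-regular bipartite multigraph, with $m$ vertices on each side, in which every set $U$ of at most $m$ vertices is left by at least $|U|$ edges. See [10].

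The next lemma shows that (1), (2) and the statement on faces need only be proved for $K_T$.

**LEMMA 1.** *We have $\omega_k(K_S(n))\le\omega_k(K_T(n))$. For $n'\ge3n$, the polytope $K_T(n)$ is affinely isomorphic to a face of $K_S(n')$.*

*Proof.* Let $p$ be the linear map which forgets directions. Choose a linear cost $f$ that distinguishes every tour from its reflection, and give each undirected tour its cheaper direction.

Suppose that $u_1,\dots,u_j$ span a simplex face of $K_S$, and let $t_1,\dots,t_j$ be their chosen directions. There is an affine function $g$ with $g(u_i)=f(t_i)$ for all $i$. The inverse image of the simplex is a face of $K_T$, whose vertices are the $t_i$ and their reflections. Among these vertices, $f-g\circ p$ is minimized exactly by the $t_i$, which are affinely independent. This proves the inequality.

For the second statement use Karp's transformation [11]. Replace city $i$ by a path $i^-,i^0,i^+$ and arc $(i,j)$ by the edge $i^+j^-$. Lengthen one path to reach $n'$ cities. ∎

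## 3. Restrictions on mutually adjacent vertices

We begin with assignments, where the familiar "oddtown" rank argument applies.

**THEOREM 1.** $\lfloor(n-1)^2/4\rfloor\le\omega_2(K_A)\le2n^2+2$.

*Proof.* Assignments $a,b$ are adjacent exactly when $a^{-1}b$ has a single nontrivial cycle [1, Theorem 1]. Split $\{2,\dots,n\}$ evenly into $X$ and $Y$. Any two of the cycles $(1\,x\,y)$, with $x\in X$ and $y\in Y$, differ by a 3-cycle or a 5-cycle. This gives the lower bound; compare [12].

Now take $N$ mutually adjacent assignments of the same sign. Any two differ by a cycle of odd length, so their inner product is congruent to $n+1$ modulo $2$. Their Gram matrix over $\mathbb F_2$ is therefore the identity plus a matrix of rank at most one. Hence $N-1\le n^2$. There are two signs, and the upper bound follows. ∎

For tours we use only the following sufficient condition for nonadjacency.

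**Exchange rule.** Let $t=P\cup Q$ and $t'=P'\cup Q'$ be partitions of two tours, where $P$ and $P'$ have the same set of tails and the same set of heads. Suppose that $P\ne P'$, that $Q\ne Q'$, and that $P\cup Q'$ and $P'\cup Q$ are both tours. Then $t$ and $t'$ are not adjacent, since these two other tours have sum $t+t'$.

**THEOREM 2.** $\omega_2(K_T)\le n^22^n$.

*Proof.* Let $F$ be a clique with at least two members. Follow each tour from city $1$. As in [8], its *state* is the set of cities visited together with the current city. One final state marks the return to city $1$.

By the exchange rule, two members of $F$ passing through the same state agree before it or agree after it. It follows that all members through this state agree before it, or all agree after it. Indeed, suppose two have different beginnings. They have the same ending. Any third member differs in its beginning from one of them, and so has that ending too.

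Call a state *early* if all members through it agree before it. The initial state is early and the final state is not. So every member passes at some step from an early state to one which is not early. That step determines the member, and there are at most $n^22^n$ possible steps. ∎

To treat larger $k$ we must cut tours into arbitrary pieces. The next lemma combines the counting of cuts modulo $2$ from [13] with the rank bound for fooling sets from [14].

**LEMMA 2.** *Let $F$ be a clique of tours and let $I,J$ be sets of cities. Write each member of $F$ which maps $I$ onto $J$ as $P\cup Q$, where the inner part $P$ consists of the arcs with tails in $I$, and the outer part $Q$ is the rest. There is a list of at most $4^{|I\triangle J|}$ arc sets which contains the inner part or the outer part of every such member.*

*Proof.* Put $Z=I\triangle J$. If $Z$ is empty and such a tour exists, then $P$ or $Q$ is empty, and the list $\{\emptyset\}$ serves.

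Otherwise form the bipartite graph on the inner and outer parts, with one edge for each member. By König's theorem it suffices to bound the size $N$ of a matching $(P_1,Q_1),\dots,(P_N,Q_N)$.

Each $P_a$ is a union of paths from $I\setminus J$ to $J\setminus I$. Each $Q_b$ is a union of paths from $J\setminus I$ to $I\setminus J$. Every cycle of the assignment $P_a\cup Q_b$ therefore meets $Z$. Let $X_{ab}=1$ if this assignment is a tour, and $X_{ab}=0$ otherwise.

Fix $z\in Z$. Count the maps $Z\to\{0,1\}$ which vanish at $z$ and take equal values at the two ends of each of these paths. If $P_a\cup Q_b$ has $\ell$ cycles, the count is $2^{\ell-1}$, which is congruent to $X_{ab}$ modulo $2$. Each map contributes a function of $a$ times a function of $b$. So $X$ has rank at most $2^{|Z|}$ over $\mathbb F_2$.

By the exchange rule, the entrywise product of $X$ and its transpose is the identity matrix. The rank of an entrywise product is at most the product of the ranks. Hence $N\le4^{|Z|}$. ∎

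**THEOREM 3.** *For $2\le k\le n^2$ we have $\ln\omega_k(K_T)\le Cn\ln k/\sqrt k$.*

*Proof.* Let $F$ be $k$-neighborly, and hence a clique. We shall remove a few tours and cover the others by sparse digraphs. Put

$$r=\lceil n/\sqrt k\rceil,\qquad R_j=\binom nj^2 16^j .$$

Then $r\le n$, $r\le2n/\sqrt k$, and

$$\sum_{j=0}^r8^jR_j\le128^r(en/r)^{2r}\le(128e^2k)^r. \tag{3}$$

*Step 1.* Fix the list of Lemma 2 for every pair $I,J$ with $1\le|I|=|J|\le r$. For the pairs of size $j$, the lists have at most $R_j$ entries in all. Call a member of $F$ *exceptional* if, for one of these pairs, it maps $I$ onto $J$ and its outer part is listed.

Fix an outer part with $n-j$ arcs. Contracting its paths identifies the tours containing it with the tours on $j$ cities. By Theorem 2, at most $j^22^j\le8^j$ members of $F$ contain it. So the number of exceptional members is bounded by (3).

Let $F'$ consist of the other members. For $1\le j\le r$, every set of $j$ arcs contained in a member of $F'$ is a listed inner part. There are thus at most $R_j$ such sets.

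*Step 2.* Put $B=44n^2/r$. For a set $\pi$ of $j\le r$ arcs, let $N(\pi)$ count the sequences of $r-j$ further distinct arcs which, together with $\pi$, lie in a member of $F'$. Call $\pi$ *light* if $N(\pi)<B^{r-j}$. The empty set is light, because

$$N(\emptyset)\le r!\,R_r\le(16en^2/r)^r<B^r.$$

No $r$-element subset of a member of $F'$ is light.

For each $t\in F'$ choose a maximal light subset $\pi\subseteq t$. Its size $j$ is less than $r$. Every arc $e\in t\setminus\pi$ belongs to

$$E_\pi=\{e\notin\pi:\ N(\pi\cup\{e\})\ge B^{r-j-1}\}.$$

Since $N(\pi)=\sum_{e\notin\pi}N(\pi\cup\{e\})$, we have $|E_\pi|<B$. Thus $F'$ is divided into classes according to $\pi$. The number of classes is bounded by (3), and the tours of one class differ only on $E_\pi$.

*Step 3.* Suppose a class has $M$ members. Distinct multisets of $k$ members have distinct sums, because $F$ is $k$-neighborly. Such a sum is determined by its entries on $E_\pi$, which lie in $\{0,\dots,k\}$. Therefore

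$$(M/k)^k\le\binom{M+k-1}{k}\le(k+1)^B,$$

and so

$$\ln M\le\ln k+44\,\frac n{\sqrt k}\ln(k+1).$$

Together with (3) and $n/\sqrt k\ge1$, this proves the theorem. ∎

Lemma 2 also applies to digraphs with small separators.

**COROLLARY 1.** *Let $G$ be a digraph on $n$ cities whose underlying graph has treewidth at most $w$, where $w\ge1$. A clique of tours contained in $G$ has at most $2^{O(w)}n$ members. In particular it has at most $2^{O(\sqrt n)}$ members if $G$ is planar.*

*Proof.* Take a branch decomposition [15]. This places the $O(wn)$ arcs at the leaves of a cubic tree. For each tree edge, at most $w+1$ cities meet arcs on both sides.

Fix a tree edge, and let $I,J$ be the tails and heads of the part of a tour on one side. There are at most $4^{w+1}$ possible pairs $I,J$, and $|I\triangle J|\le w+1$. By Lemma 2, a list of $16^{w+1}$ sets contains one of the two parts of every member of the clique.

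Given a member, direct each tree edge away from a side whose part is listed. Some node has all its edges directed toward it. The member is then the union of at most three listed sets, and possibly the arc at that node if it is a leaf. This leaves $O(wn)\,16^{3(w+1)}$ possibilities. Finally, planar graphs have treewidth $O(\sqrt n)$. ∎

## 4. Construction of mutually adjacent tours

Step 2 above suggests what an extremal set should look like: about $n/\sqrt k$ choices, each made among about $k$ arcs. We obtain such a choice from about $\sqrt k$ cities, by using all the arcs from one group of cities to another.

**DEFINITION.** An *exact system* consists of Boolean variables, equations and tables. An *equation* is a nonempty list of literals, exactly one of which must be true. A *table* consists of two lists of variables $(\alpha_a)$ and $(\beta_b)$, such that every solution of the equations makes exactly one variable in each list true. The *size* of the system is the number of variables plus the total length of all the lists.

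**LEMMA 3.** *Given an exact system of size $s$ and any $n\ge Cs$, there is a digraph on $n$ cities whose tours correspond one-to-one to the solutions. Each variable, and each product $\alpha_a\beta_b$ from a table, equals the coordinate of some arc.*

*Proof.* We adapt the chains of the textbook reduction to the Hamiltonian path problem [16].

Take one city for each equation, regarded as containing the literals of that equation. For each table take cities $u_a$ and $v_b$, regarded as containing the single literals $\neg\alpha_a$ and $\neg\beta_b$.

For a variable $y$ with $d$ occurrences in these cities, take a *chain* of new cities

$$p,\ s_0,\ a_1,\ b_1,\ s_1,\ \dots,\ a_d,\ b_d,\ s_d,\ p'.$$

Join consecutive cities in both directions, except for the pairs $a_i,b_i$. If the $i$th occurrence is the literal $y$ in city $e$, add the arcs

$$(a_i,e),\quad(e,b_i),\quad(b_i,a_i).$$

If it is $\neg y$, add the reverses of these three arcs.

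Finally arrange new *junction* cities in a ring. Between consecutive junctions $z,z'$ put one of the following:

- a chain, with arcs from $z$ to $p,p'$ and from $p,p'$ to $z'$;
- a table, with all the arcs $(z,u_a)$, $(u_a,v_b)$ and $(v_b,z')$;
- the single arc $(z,z')$.

Use each chain and each table once. Use single arcs to bring the number of cities up to $n$.

Consider a tour. Each $s_i$ has only two neighbors, so the tour uses exactly one arc between $s_i$ and each of them. Thus $a_i$ and $b_i$ each meet exactly one further arc of the tour. Either the direct arc between them is used, or both arcs through $e$ are used.

Each chain is therefore traversed in one piece and in one direction. Call $y$ true if its chain is traversed from $p$ to $p'$. Then $y$ is the coordinate of $(p,s_0)$, and the chain visits exactly the cities in which its literal is true. An equation city can be visited only from a chain, so every equation holds.

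A tour which enters $u_a$ from a junction cannot leave it into a chain. It continues to some $v_b$, and for the same reason it then goes to the next junction. It visits $u_a$ in this way exactly when the chain does not, that is, when $\alpha_a$ is true. The same holds for $v_b$. Hence the coordinate of $(u_a,v_b)$ is $\alpha_a\beta_b$.

Conversely, these rules turn each solution into exactly one tour. ∎

**COROLLARY 2.** *Let $\mathcal C\subseteq\mathbb F_2^M$ be defined by parity checks of total length $s$. Let $g$ sets of coordinates, called windows, be given, each of size between $2$ and $h$. If*

$$n\ge C(M+s+g2^{h/2}),$$

*then $K_T(n)$ has a face whose vertices are distinct tours $t(x)$, $x\in\mathcal C$. Each bit of $x$ is a coordinate of $t(x)$. So is the indicator that $x$ shows a given pattern on a given window.*

*Proof.* Introducing partial sums, we may assume that each check has at most three bits. Give a check one new variable for each pattern it allows, and an equation listing these variables. For each bit $y$ of the check, add an equation listing $\neg y$ and the patterns in which $y=1$.

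Split each window into two nearly equal halves. For a half $y_1,\dots,y_\ell$, introduce a variable $\alpha_w$ for every binary word $w$ of length at most $\ell$. Add the equations

$$\{\alpha_\emptyset\},\qquad\{\neg\alpha_w,\alpha_{w0},\alpha_{w1}\}\quad(|w|<\ell),\qquad\{\neg y_i\}\cup\{\alpha_{w1}:|w|=i-1\}\quad(i\le\ell).$$

They have total size $O(2^\ell)$. They force $\alpha_w$ to be true exactly when $w$ is a prefix of $y_1\cdots y_\ell$. The variables for the full-length words of the two halves form a table.

All new variables are determined by $x$, so Lemma 3 applies. ∎

**LEMMA 4.** *For every large $m$ there is a binary linear code $\mathcal C_0$ of length $m'\le m$, with dimension and minimum distance at least $\rho m$, defined by checks of total length $O(m)$, with the following property. Every set $U$ of coordinates contains at least $\rho|U|$ which are linearly independent as functions on $\mathcal C_0$.*

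*Proof.* Start with the code in (F1). While some nonempty set $U$ has rank less than $\rho|U|$, pass to the subcode vanishing on $U$ and delete these coordinates. The total loss of dimension is at most $\rho m$. The distance does not decrease and the checks do not lengthen. ∎

### 4.1. A procedure for generating a $k$-neighborly set

**THEOREM 4.** *For $n\ge4$ and $k\ge2$,*

$$\ln\omega_k(K_T)\ge\frac{cn}{\sqrt k\,(\ln k)^{3/2}}.$$

*Proof.* Let $m$ be large. Take $\mathcal C_0$ from Lemma 4, noting that $m'\ge\rho m$. Take the graph $H$ from (F2) with $m'$ vertices on each side, and identify each side with the coordinates of $\mathcal C_0$. Let $L$ be the least positive integer with

$$2^L\ge Dk(L+1), \tag{4}$$

where $D$ is a large absolute constant. Then $L=O(\ln k)$ and $2^L=O(k\ln k)$.

*Step 1.* Let $\mathcal C$ consist of the labelings $x=(x_v)$ of the vertices of $H$ by elements of $\mathbb F_2^L$ such that, for each $l\le L$, the $l$th bits on each side form a word of $\mathcal C_0$. Distinct members of $\mathcal C$ differ at $\rho m$ or more vertices.

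For an edge $e=uv$, with $u$ on the left, define the *hybrids*

$$x[e,s]=\bigl(x_v(1),\dots,x_v(s),\,x_u(s+1),\dots,x_u(L)\bigr),\qquad0\le s\le L.$$

Thus $x[e,0]=x_u$ and $x[e,L]=x_v$. For $1\le s\le L$, let the window $(e,s)$ consist of the $L+1$ bits that occur in hybrids $s-1$ and $s$. Corollary 2 gives a face with vertices $t(x)$, $x\in\mathcal C$, provided that

$$n\ge Cm\sqrt k\,(\ln k)^{3/2}. \tag{5}$$

*Step 2.* Say that $x$ and $y$ *share* the edge $e$ if $x[e,s]=y[e,s]$ for some $s$. By Lemma 5, which follows, there is a set $F\subseteq\mathcal C$ of size $2^m$ with this property:

$(*)$ Every nonempty $S\subseteq F$ with $|S|\le k$ has a member $x$ such that fewer than $\rho m$ edges are shared by $x$ and another member of $S$.

We show that the tours $t(x)$, $x\in F$, form a $k$-neighborly set.

*Step 3.* Take $S$ and $x$ as in $(*)$. Delete from $H$ the edges which $x$ shares with other members of $S$. If every remaining component had at most $m'$ vertices, (F2) would show that at least $m'\ge\rho m$ edges had been deleted. So some component $H_0$ has more than $m'$ vertices. By (F2) again, fewer than $\rho m$ vertices lie outside $H_0$. Fix an edge $e_0$ of $H_0$.

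Call $z\in\mathcal C$ *covered* if on each window it agrees with some member of $S$. We claim that $x$ is the only covered word which agrees with $x$ on the window $(e_0,1)$.

Let $z$ be such a word. Suppose that $e$ is an edge of $H_0$ and $z[e,s]=x[e,s]$. On the window $(e,s)$ or $(e,s+1)$, where defined, $z$ agrees with some $y\in S$. Then $y[e,s]=x[e,s]$, and so $y=x$, because $e$ was not deleted. Agreement between $z$ and $x$ therefore passes to the neighboring hybrids.

In this way agreement spreads along $e_0$, through its ends to the next edges, and over all of $H_0$. Hence $z$ and $x$ differ at fewer than $\rho m$ vertices, and $z=x$.

*Step 4.* Suppose that

$$\sum_{z\in\mathcal C}\lambda_z\,t(z)=\sum_{y\in S}\mu_y\,t(y),\qquad\lambda,\mu\ge0.$$

Window patterns are coordinates, so every $z$ with $\lambda_z>0$ is covered. Compare the coordinate for the pattern of $x$ on $(e_0,1)$. Step 3 gives $\lambda_x=\mu_x$.

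Cancel this term and repeat with $S\setminus\{x\}$. When $S$ is exhausted, all the remaining coefficients are zero. The representation is thus unique, and the tours $t(y)$, $y\in S$, span a simplex face.

Finally take the largest $m$ allowed by (5). If it is too small for Lemma 4, then $n/(\sqrt k(\ln k)^{3/2})$ is bounded by an absolute constant. In that case the two ends of any edge of the polytope suffice, for small enough $c$. ∎

The next lemma is a form of the unique-neighbor property of random expanders [10].

**LEMMA 5.** *If $D$ is large enough, then $2^m$ independent uniformly random members of $\mathcal C$ are distinct and satisfy $(*)$ with positive probability.*

*Proof.* Fix fewer than $k$ words, and choose $x$ at random. Call $x$ *bad* for these words if at least $\rho m/4$ edges are shared by $x$ and one or more of them.

Any $\rho m/4$ or more edges contain a matching with at least $\rho m/(8\Delta)$ edges. Apply Lemma 4 first to its left ends and then to its right ends. We obtain a matching with at least $\rho^3m/(8\Delta)$ edges, whose left ends are independent coordinates and whose right ends are independent coordinates.

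For a fixed matching of this kind, the labels of $x$ at its ends are independent and uniform. By (4), each of its edges is shared with probability at most $k(L+1)2^{-L}\le1/D$, independently of the others. There are at most $2^{\Delta m}$ matchings. So $x$ is bad with probability at most

$$\theta=2^{\Delta m}D^{-\rho^3m/(8\Delta)}.$$

Suppose that $j\le k$ of the samples violate $(*)$, so that each shares at least $\rho m$ edges with the others. Put them in random order. An edge which a sample shares with the others is shared with an earlier one with probability at least $1/2$. In some order, therefore, there are at least $j\rho m/2$ pairs consisting of a sample and an edge it shares with an earlier sample.

Each sample contributes at most $\Delta m$ such pairs. Hence at least $j\rho/(4\Delta)$ samples are bad for their predecessors.

There are at most $2^{mj}$ ordered choices of $j$ samples, and $2^j$ choices of the bad positions. Exposing the samples in order, we see that for $\theta\le1$ the probability of any violation is at most

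$$\sum_{j\ge1}\bigl(2^{m+1}\theta^{\rho/(4\Delta)}\bigr)^j.$$

This is less than $1$ when $D$ is large in terms of $\rho$ and $\Delta$. Two equal samples would share all $\Delta m'\ge\rho m$ edges, which is a violation. So the samples are distinct. ∎

Theorems 2, 3 and 4, with Lemma 1, prove (1) and (2).

They also show that the exponent in Corollary 1 has the right order. Take a clique of $2^{cw}$ tours on $w$ cities, and stretch one city into a directed path. The resulting digraph has treewidth at most $w$.

### 4.2. Neighborly faces

The set in Theorem 4 is only a part of the vertex set of its face. At the price of a worse dependence on $k$, a whole face can be made $k$-neighborly. The proof uses the amplification of codes by parities from [17] and the incoherence argument of sparse recovery [18].

**THEOREM 5.** *For $n\ge4$ and $k\ge2$, each of $K_T$ and $K_S$ has a $k$-neighborly face with at least $\exp(cn/(k^2\ln k))$ vertices.*

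*Proof.* Take $\mathcal C_0$ from Lemma 4. Form a random linear function $f$ on it as a sum of $\ell$ independent terms. Each term is zero with probability $1/2$, and is otherwise a uniformly chosen coordinate. For a suitable $\ell=O(\ln k)$, every nonzero $x\in\mathcal C_0$ satisfies

$$0\le\mathbb E(-1)^{f(x)}\le(1-\rho)^\ell\le\frac1{4k}.$$

Take $g=64k^2m$ independent copies $f_1,\dots,f_g$. By Hoeffding's inequality, the mean of the $(-1)^{f_i(x)}$ has absolute value at least $1/(2k)$ with probability at most $2e^{-2m}$. There are at most $2^m$ words, so we can fix the $f_i$ so that this happens for no nonzero $x$. The unit vectors

$$v(x)=g^{-1/2}\bigl((-1)^{f_1(x)},\dots,(-1)^{f_g(x)}\bigr)$$

then satisfy $|\langle v(x),v(y)\rangle|<1/(2k)$ whenever $x\ne y$.

Append the bits $f_i(x)$ to the code. By Corollary 2, without windows, $O(mk^2\ln k)$ cities give a face with at least $2^{\rho m}$ vertices $t(x)$. On this face $v(x)$ is an affine function of $t(x)$.

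Let $1\le|S|\le k$. The Gram matrix $G$ of the $v(x)$, $x\in S$, has unit diagonal, and the absolute values of the other entries in each row sum to less than $1/2$. Hence $G$ is invertible, and the solution of $Ga=\mathbf1$ has $\|a\|_\infty\le2$.

The affine function

$$t(z)\longmapsto\sum_{x\in S}a_x\langle v(x),v(z)\rangle$$

equals $1$ for $z\in S$ and is less than $1$ for all other $z$. So the tours of $S$ span a face. It is a simplex because $G$ is invertible.

Choose $m$ as large as $n$ permits, and treat bounded $m$ as in Theorem 4. Lemma 1 gives the result for $K_S$. ∎

### 4.3. A numerical example

Apply Lemma 3 to the single equation $\{y_1,y_2\}$. Let the junctions be $1$ and $8$, the chains $2,\dots,7$ and $9,\dots,14$, and the equation city $15$. The digraph has exactly the two tours in Table 1.

TABLE 1

| $(y_1,y_2)$ | Order of the cities |
|---|---|
| $(1,0)$ | 1, 2, 3, 4, 15, 5, 6, 7, 8, 14, 13, 12, 11, 10, 9 |
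| $(0,1)$ | 1, 7, 6, 5, 4, 3, 2, 8, 9, 10, 11, 15, 12, 13, 14 |

Neither chain can be reversed alone, since city $15$ would then be visited twice or not at all. The two tours are therefore adjacent.
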